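# A Test-Vector Proof of the Yu–Bertsekas Error Bounds for Projected Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ solve $x=Ax+b$ in $\Re^n$, and let $\bar x$ solve $x=\Pi(Ax+b)$, where $\Pi$ is a weighted Euclidean projection on a $k$-dimensional subspace and $I-\Pi A$ is invertible. Yu and Bertsekas bounded the error $x^*-\bar x$ using the spectral radius of a $k\times k$ matrix. We give a short proof of their theorem under the same assumptions. The spectral radius is the maximum of a ratio of two squared lengths, and the bound follows from one Cauchy–Schwarz inequality with a suitable test vector. Applying Cauchy–Schwarz to the other side of the same identity proves worst-case tightness.

**Outline**

1. Introduction
2. Error Analysis by a Test Vector
3. Comparisons of Bounds and of Proofs
4. Summary

## 1. Introduction

### The Equation and Its Projected Form

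Let $x^*$ be any solution of the first equation below, and $\bar x$ the solution of the second:

$$x=Ax+b,\qquad\qquad x=\Pi(Ax+b).$$

- $A$ is a real $n\times n$ matrix, and a prime denotes transposition.
- $\langle x,y\rangle=x'\Xi y$, where $\Xi=\mathrm{diag}(\xi)$ has positive diagonal. We write $\|\cdot\|$ for the associated vector and operator norms ($\|\cdot\|_\xi$ in [1]).
- $\Pi$ is the orthogonal projection, for this inner product, on a subspace $S$ of dimension $k\ge1$.

**Standing assumption:** $I-\Pi A$ is invertible. We do not require $\Pi A$ to be a contraction or $I-A$ to be invertible.

*Example:* in temporal difference learning, the first equation is a Bellman equation and $S$ is spanned by the features.

### Known Bounds and Their Proofs

When $\|\Pi A\|\le\alpha<1$, the classical estimate [2] is

$$\|x^*-\bar x\|\le(1-\alpha^2)^{-1/2}\,\|x^*-\Pi x^*\|. \tag{1}$$

Yu and Bertsekas [1] obtained two bounds that need only the standing assumption. They are Theorems 1 and 2 below, and Theorem 2 is the main one. The earlier work follows three routes.

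- **Factorization.** The proof in [1] writes the error in terms of $(I-\Pi A)^{-1}$. One lemma factors this inverse through $\Re^k$. A second turns the norm of a low-rank $n\times n$ product into a $k\times k$ spectral radius.
- **Oblique projection.** Scherrer [3] simplified the analysis by showing that $\bar x=Qx^*$ for an oblique projection $Q$. He then applies Kato's identity $\|I-Q\|=\|Q\|$ (see [4]) and the second lemma of [1].
- **Petrov–Galerkin theory.** Tantardini and Veeser [5] express the best constant as a supremum over test vectors, also by way of Kato's identity (see [6]). Carstensen [7] proves their formula in Hilbert spaces without that identity.

The proof below uses neither lemma of [1], no oblique projection, and no abstract formula for the best constant. Its idea is borrowed from finite element analysis: test the error equation against the solution of an adjoint problem, as in the Aubin–Nitsche argument [8].

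## 2. Error Analysis by a Test Vector

### Motivation: One Identity Relating Bias and Distance

Put

$$u=\Pi x^*-\bar x\in S,\qquad d=x^*-\Pi x^*\in S^\perp .$$

Then $x^*-\bar x=u+d$, so

$$\|x^*-\bar x\|^2=\|u\|^2+\|d\|^2, \tag{2}$$

and it suffices to bound $\|u\|$ by a multiple of $\|d\|$. Subtracting $\bar x=\Pi(A\bar x+b)$ from $\Pi x^*=\Pi(Ax^*+b)$ gives

$$u=\Pi A(u+d). \tag{3}$$

Let $\tilde A=\Xi^{-1}A'\Xi$ be the adjoint of $A$. For $v\in S$ define

$$p(v)=v-\Pi\tilde Av\in S,\qquad q(v)=\tilde Av-\Pi\tilde Av\in S^\perp .$$

The inner product of (3) with $v\in S$ is $\langle v,u\rangle=\langle\tilde Av,u\rangle+\langle\tilde Av,d\rangle$. Since $u\in S$ and $d\in S^\perp$, this says

$$\boxed{\ \langle p(v),u\rangle=\langle q(v),d\rangle\qquad\text{for all }v\in S.\ } \tag{4}$$

The plan is to choose $v$ with $p(v)=u$. We therefore need to know that $p$ is onto, and how large $q(v)$ can be relative to $p(v)$.

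### A Technical Lemma

Let the columns of $\Phi$ form a basis of $S$, and let $\sigma$ denote spectral radius. The $k\times k$ matrices of [1] are

$$B=\Phi'\Xi\Phi,\qquad M=\Phi'\Xi A\Phi,\qquad R=\Phi'\Xi A\Xi^{-1}A'\Xi\Phi,\qquad F=(I-B^{-1}M)^{-1},$$

$$G_1=B^{-1}F'BF,\qquad G_2=B^{-1}F'BFB^{-1}(R-MB^{-1}M').$$

Recall that $\Pi=\Phi B^{-1}\Phi'\Xi$.

**Lemma 1.** *The matrix $F$ exists, the linear map $p:S\to S$ is bijective, and*

$$\sigma(G_1)=\max_{0\ne v\in S}\frac{\|v\|^2}{\|p(v)\|^2},\qquad \sigma(G_2)=\max_{0\ne v\in S}\frac{\|q(v)\|^2}{\|p(v)\|^2}. \tag{5}$$

*Proof.* Let $L=B-M$. Since $(I-\Pi A)\Phi=\Phi B^{-1}L$ has rank $k$, the matrix $L$ is invertible, and $F=L^{-1}B$.

For $v=\Phi r$ we have $\Pi\tilde Av=\Phi B^{-1}M'r$. Hence $p(v)=\Phi B^{-1}L'r$, so $p$ is bijective. Moreover $\|v\|^2=r'Br$, and

$$\|p(v)\|^2=r'Cr,\qquad\text{where } C=LB^{-1}L',$$

$$\|q(v)\|^2=\|\tilde Av\|^2-\|\Pi\tilde Av\|^2=r'Kr,\qquad\text{where } K=R-MB^{-1}M'.$$

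Substituting $F=L^{-1}B$ in the definitions gives $G_1=C^{-1}B$ and $G_2=C^{-1}K$. Both are self-adjoint and positive semidefinite for the inner product $r'Cs$ on $\Re^k$. Their spectral radii are therefore the maxima of their Rayleigh quotients, which are $r'Br/r'Cr$ and $r'Kr/r'Cr$. ∎

### Main Results: The Bound Involving $\|A\|$

This subsection is not used in the proof of Theorem 2. Write $\rho=\sqrt{\sigma(G_1)}>0$.

*The bound.* Choose $v$ with $p(v)=u$. Since $\|q(v)\|\le\|\tilde Av\|\le\|A\|\,\|v\|$, equations (4) and (5) give

$$\|u\|^2=\langle q(v),d\rangle\le\|A\|\,\|v\|\,\|d\|\le\rho\,\|A\|\,\|u\|\,\|d\|.$$

Thus $\|u\|\le\rho\|A\|\|d\|$, which we insert in (2).

*The constant as a norm.* For $y\in\Re^n$, let $w=(I-\Pi A)^{-1}\Pi y$. Then $w=\Pi(Aw+y)\in S$, so $\langle p(v),w\rangle=\langle v,y\rangle$ for all $v\in S$.

- Taking $p(v)=w$ gives $\|w\|^2\le\rho\|w\|\|y\|$, so $\|w\|\le\rho\|y\|$ for every $y$.
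- Taking $y=v$, with $v$ attaining the first maximum in (5), gives $\|y\|^2\le\|p(v)\|\|w\|=\rho^{-1}\|y\|\|w\|$. So $\|w\|\ge\rho\|y\|$ for this nonzero $y$.

We have proved:

**Theorem 1** (Yu and Bertsekas). *If $I-\Pi A$ is invertible, then*

$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G_1)\|A\|^2}\;\|x^*-\Pi x^*\|.$$

*Moreover $\sigma(G_1)=\|(I-\Pi A)^{-1}\Pi\|^2$, which does not depend on $\Phi$.*

### Main Results: The Tight Bound

Write $\tau=\sqrt{\sigma(G_2)}$. We now keep $q(v)$ instead of estimating it through $\|A\|$.

*Step 1: the bound.* Choose $v$ with $p(v)=u$. By (4), Cauchy–Schwarz and (5),

$$\|u\|^2=\langle q(v),d\rangle\le\|q(v)\|\,\|d\|\le\tau\,\|u\|\,\|d\|.$$

Thus $\|u\|\le\tau\|d\|$, and (2) gives inequality (6) below.

*Step 2: tightness.* If $\tau=0$, then $u=0$ and equality holds for every $x^*$. Otherwise, let $v$ attain the second maximum in (5), and set $x^*=q(v)$ and $b=(I-A)x^*$. Then $d=x^*=q(v)\ne0$, and (4) gives

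$$\|d\|^2=\langle p(v),u\rangle\le\|p(v)\|\,\|u\|=\tau^{-1}\|d\|\,\|u\|.$$

Together with Step 1, this yields $\|u\|=\tau\|d\|$.

*Step 3: the constant as a norm.* By (3), $u=Ex^*$, where $E=(I-\Pi A)^{-1}\Pi A(I-\Pi)$. Every vector $x^*$ is a solution for some $b$, namely $b=(I-A)x^*$. So Step 1 gives $\|Ex^*\|\le\tau\|d\|\le\tau\|x^*\|$ on all of $\Re^n$, and Step 2 shows that $\|E\|=\tau$.

We have proved:

**Theorem 2** (Yu and Bertsekas). *If $I-\Pi A$ is invertible, then for every $b$ and every solution $x^*$,*

$$\|x^*-\bar x\|\le\sqrt{1+\sigma(G_2)}\;\|x^*-\Pi x^*\|. \tag{6}$$

*Moreover:*

- *$\sigma(G_2)=\|(I-\Pi A)^{-1}\Pi A(I-\Pi)\|^2$, which does not depend on $\Phi$.*
- *If $S\ne\Re^n$, equality holds in (6) for some $b$ and some solution $x^*\notin S$.*

## 3. Comparisons of Bounds and of Proofs

### Theorem 2 vs. the Contraction Bound

**Proposition 1** (Yu and Bertsekas). *If $\|\Pi A\|\le\alpha<1$, then $1+\sigma(G_2)\le1/(1-\alpha^2)$. Hence (6) is at least as sharp as (1).*

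*Proof.* The case $\tau=0$ is clear. Otherwise take the example of Step 2, where $\|u\|=\tau\|d\|$ and $d\neq0$. By (2) and (3), $\|u\|^2\le\alpha^2(\|u\|^2+\|d\|^2)$. So $\tau^2\le\alpha^2(1+\tau^2)$, which rearranges to the claim. ∎

### Theorem 2 vs. Theorem 1

The two quotients in (5) have the same denominator, and $\|q(v)\|\le\|A\|\|v\|$. Therefore $\sigma(G_2)\le\sigma(G_1)\|A\|^2$, and Theorem 2 is always at least as sharp as Theorem 1.

### The Present Proof vs. Earlier Proofs

| Proof | Reduction of the error | Evaluation of the constant |
|---|---|---|
| Yu and Bertsekas [1] | Formula involving $(I-\Pi A)^{-1}$, with $I-\Pi$ inserted | Factorization lemma, then low-rank norm lemma |
| Scherrer [3] | Oblique projection formula, then Kato's identity | Low-rank norm lemma; the result must still be identified with $1+\sigma(G_2)$ |
| This paper | Identity (4), then Cauchy–Schwarz | Rayleigh quotient of $G_2$ itself |

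Notes:

- The proofs in [1] and [3] first reach the norm of an $n\times n$ matrix and then transfer the problem to dimension $k$. Here the test vector lies in $S$ from the start, so no transfer is needed.
- The quotient in (5) is a form of the one in [5]. Indeed, $\langle(I-A)x,v\rangle=\langle x,p(v)-q(v)\rangle$, so the Tantardini–Veeser constant is the maximum of $\|p(v)-q(v)\|/\|p(v)\|$, which equals $\sqrt{1+\tau^2}$.
- To deduce Theorem 2 from [5] or [7], one needs the proof of the abstract formula followed by the computation in Lemma 1. Here the abstract formula is replaced by Steps 1 and 2.
- Avoiding Kato's identity is not new in itself, in view of [7]. We rely on the abstract of [7] for its description, and its argument may overlap with Steps 1 and 2.

## 4. Summary

### Discussion

The theorems and the proposition are due to Yu and Bertsekas, and the adjoint test vector is a classical device. The contribution here is the short derivation, which rests on three observations:

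- The matrix $G_2$ equals $C^{-1}K$, where $C$ and $K$ are the Gram matrices of $p$ and $q$.
- Choosing $p(v)=u$ in (4) proves the bound.
- Choosing $d=q(v)$ in (4), for a maximizing $v$, proves tightness. The norm formula and the comparison with the contraction bound then follow.

Beyond elementary matrix algebra, the only tools are Pythagoras' theorem, the Cauchy–Schwarz inequality, and the Rayleigh characterization of the largest eigenvalue.
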